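# Understanding Which Filters Make a Max-Pooling Layer Self-Inverting

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer with max pooling is often inverted by returning each pooled value to its position and applying the transposed filters. Known guarantees for this decoder restrict the input. We ask which filter banks make it accurate on *every* input. We show that the filters must be narrowband, and hence highly coherent. With pooling regions of side $p$ and filters of side $\ell$, the best possible error has order $\min(1,p/\ell)$, and Gabor filters attain it. Our main result determines the width of the layer: for one-dimensional inputs with $M$ channels, error $\epsilon$ requires order $M\epsilon^{-5/4}$ filters, and that many suffice up to logarithmic factors.

## 1 Introduction

Running a Convolutional Neural Network (CNN) backwards is a standard tool for visualization [Zeiler and Fergus, 2014] and for unsupervised learning [Zhao et al., 2016]. The simplest backward pass ties the decoder to the encoder. It unpools with the recorded switches and then convolves with the transposed filters.

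Several works explain why inversion can succeed. Bruna et al. [2014] studied the injectivity and stability of pooling operators. Shang et al. [2016] bounded the reconstruction error of a layer with max pooling under constraints on the input. Gilbert et al. [2017] analyzed the tied decoder $\hat x=W^T\mathbb M(Wx)$, where $W$ is the convolution and $\mathbb M$ is pooling followed by unpooling. They showed that it is accurate when $W^T$ has a model-Restricted Isometry Property (model-RIP) and $x$ is a structured sparse combination of the filters themselves. They also noted that, without pooling, an orthonormal $W$ reconstructs every input exactly.

This leaves a natural question: *what takes the place of orthonormality when pooling is present?* We give three answers, none of which assumes anything about the input:

1. as the error tends to zero, almost all of the filter energy must lie in filters concentrated near a single frequency pair $\pm\omega$, which rules out a small model-RIP constant;
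2. the optimal error for filters of side $\ell$ has order $\min(1,p/\ell)$, in every dimension; and
3. in one dimension, the optimal error for $K$ filters has order $(M/K)^{4/5}$ up to logarithms, for every fixed $p\ge2$.

To our knowledge, these are the first vanishing error bounds for this decoder that hold on all inputs, and the first matching lower bounds over all filter banks.

## 2 Preliminaries

We first review related ideas, then define the layer and derive the inequalities behind our lower bounds.

### 2.1 Perfect Reconstruction and Band-Pass Filters

Without pooling, $W^TW=I$ describes the tight filter banks, which are well understood [Cvetković and Vetterli, 1998]. Ye et al. [2018] extended such frame conditions to encoder-decoder networks with linear pooling. Mallat et al. [2020] showed that a rectifier can be inverted linearly when the bank contains all phases of each complex filter. Our constructions also use many phases of one filter.

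Leterme et al. [2022], following an observation of Waldspurger, related max pooling of a Gabor-like filter to a complex modulus. They identified exceptional frequencies through the spacing of the pooled positions on the unit circle, a picture that we use as well. They assume narrowband filters and study shift invariance. We derive narrowband filters from invertibility.

To select few phases, we use partial coloring [Beck, 1981; Lovett and Meka, 2015] in the weight-halving scheme that Matoušek [1996] applied to zonoids. We combine it with a division into major and minor arcs, as in the circle method.

### 2.2 Convolutional Layers with Pooling

An input is a signal $x\in\ell^2(\mathbb Z^d;\mathbb R^M)$, which covers zero-padded inputs of every size. A bank consists of $K$ finitely supported filters $w_i:\mathbb Z^d\to\mathbb R^M$ of arbitrary norms, and
$$(Wx)_{i,t}=\sum_s\langle w_i(s),x(t+s)\rangle .$$
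The bank has *side $\ell$* if all filters are supported in $\{0,\dots,\ell-1\}^d$.

Fix $p\ge2$ and let $R=\{0,\dots,p-1\}^d$. The pooling regions are $pr+R$ for $r\in\mathbb Z^d$. In each region of each feature map, $\mathbb M$ keeps one entry of largest absolute value, with its sign and position, and zeroes the rest. This is the signed pooling of Gilbert et al. [2017], with the local regions of their experiments. We study
$$\operatorname{err}(W)=\sup_{x\ne0}\frac{\|\hat x-x\|}{\|x\|},\qquad \hat x=W^T\mathbb M(Wx).$$

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(u)=\exp(2\pi\sqrt{-1}\,u)$ and $\tilde w_i(\omega)=\sum_s w_i(s)e(\omega\cdot s)$. Let $\|\cdot\|_{\mathbb T}$ be the distance to the integer lattice. Real filters do not distinguish $\omega$ from $-\omega$, so we set $\operatorname{dist}(\omega,\omega')=\min_\pm\|\omega\pm\omega'\|_{\mathbb T}$. A finite positive measure $\nu$ on $\mathbb T^d$ has mass $|\nu|$ and *spread*
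$$V(\nu)=\min_{\omega_0}\int\operatorname{dist}(\omega,\omega_0)^2\,d\nu(\omega).$$
A frequency is *resonant* if $e(\omega\cdot j)=\pm e(\omega\cdot k)$ for some distinct $j,k\in R$.

### 2.3 The Pooled Energy

The function $\Phi(x)=\frac12\|\mathbb M(Wx)\|^2$ is a sum of maxima of squares. It is therefore convex, and $\hat x$ is a subgradient at $x$. Its one-sided directional derivative satisfies $\langle\hat x,y\rangle\le D\Phi(x;y)\le\langle\widehat{x+ty},y\rangle$ for $t>0$. Hence, however ties are broken, $\epsilon=\operatorname{err}(W)$ is the least constant such that
$$|D\Phi(x;y)-\langle x,y\rangle|\le\epsilon\|x\|\|y\|\qquad\text{for all }x,y.\tag{1}$$

**Ties.** Consider the positions $t$ that maximize $|(Wx)_{i,t}|$ in region $r$. Let $o_{i,r}$ be the largest minus the smallest value of $(Wx)_{i,t}(Wy)_{i,t}$ among them. Then $D\Phi(x;y)+D\Phi(x;-y)=\sum_{i,r}o_{i,r}$. For signals with $|x(t)|,|y(t)|\le1$, truncating to growing boxes and using (1) gives
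$$\operatorname{mean}_r\sum_i o_{i,r}\le2\epsilon p^d.\tag{2}$$

**Stationary inputs.** Let $X$ be the centered stationary Gaussian process with covariance $\int\cos(2\pi\omega\cdot t)\,d\nu$, and put $\Psi(\nu)=\mathbb E\max_{j\in R}X_j^2\ge|\nu|$. Let $\psi(\omega)$ be the value of $\Psi$ at a unit point mass at $\omega$. In that case $X_t=\operatorname{Re}(\zeta e(\omega\cdot t))$ with $\mathbb E|\zeta|^2=2$, so $1\le\psi\le2$. Define the *defect*
$$\mathcal D(\nu)=\Psi(\nu)-\int\psi\,d\nu .$$

Take an input with independent Gaussian channels of spectral measure $\lambda$, truncate it to growing boxes, and apply (1) with $y=x$. Taking expectations per unit volume gives $\sum_i\Psi(|\tilde w_i|^2\lambda)\in[1-\epsilon,1+\epsilon]\,Mp^d|\lambda|$. For point masses this reads
$$\psi(\omega)\sum_i|\tilde w_i(\omega)|^2\in[1-\epsilon,1+\epsilon]\,Mp^d.\tag{3}$$
Integrating (3) against $\lambda$ and subtracting, we obtain for every $\lambda$
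$$\sum_i\mathcal D(|\tilde w_i|^2\lambda)\le2\epsilon Mp^d|\lambda|.\tag{4}$$

## 3 Analysis

### 3.1 Pooling over Pairs

The case $d=1$, $p=2$ shows the mechanism in closed form. Let $\operatorname{Var}_i$ denote variance under the probability measure $|\tilde w_i|^2d\omega/\|w_i\|^2$.

**Proposition 1.** *If $d=1$ and $p=2$, then*
$$\sum_i\|w_i\|^2\operatorname{Var}_i(\cos2\pi\omega)\le4\pi M\operatorname{err}(W).$$
*For i.i.d. centered Gaussian filter entries, with fixed side and any common scaling, $\liminf_{K\to\infty}\operatorname{err}(W)\ge1/(\pi+1)$ almost surely.*

*Proof.* We have $2\max(X_0^2,X_1^2)=X_0^2+X_1^2+|X_0+X_1||X_0-X_1|$, and the last two factors are independent. For $|\nu|=1$ this gives
$$\Psi(\nu)=1+\tfrac2\pi\sqrt{1-\rho^2},\qquad\rho=\int\cos2\pi\omega\,d\nu .$$
The function $\sqrt{1-\rho^2}$ has second derivative at most $-1$. Hence $\mathcal D(\nu)\ge\frac1\pi\operatorname{Var}_\nu(\cos2\pi\omega)$, and (4) with $\lambda=d\omega$ proves the first claim.

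For random filters, $\sum_i|\tilde w_i(0)|^2/\sum_i|\tilde w_i(1/4)|^2\to1$, whereas $\psi(1/4)/\psi(0)=1+2/\pi$. The second claim follows from (3). ∎

Pooling thus retains a larger share of the energy of a mixture of tones than of the same tones presented separately. The decoder can be accurate on both only if few filters respond to both tones.

### 3.2 Narrowband Filters

The same conclusion holds for all pool sizes and dimensions, including $2\times2$ pooling of images. The proof is in Appendix A.

**Theorem 3.1.** *For all $p\ge2$, $d\ge1$ and $\eta>0$ there is an $\epsilon>0$ such that every bank with $\operatorname{err}(W)\le\epsilon$, whatever its $K$, $M$ and side, satisfies*
$$\sum_iV(|\tilde w_i|^2d\omega)\le\eta\sum_i\|w_i\|^2.$$

**Corollary 3.2.** *As $\operatorname{err}(W)\to0$, the coherence of the normalized nonzero rows of $W$ tends to $1$.*

Indeed, some normalized filter has spread at most $\eta$ about a frequency $\omega_0$. By Dirichlet's theorem, some nonzero shift $t$ along the first axis has $|t|\le\eta^{-1/4}$ and $\|\omega_0\cdot t\|_{\mathbb T}\le\eta^{1/4}$. The filter then has correlation $1-O(\eta^{1/4})$ with its shift by $t$. The bound of Gilbert et al. [2017] needs distinct shifts of a filter to be nearly orthogonal, so it is vacuous for these banks.

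### 3.3 Reconstruction Bounds

We first limit the size of the filters and leave their number free.

**Theorem 3.3.** *There are $c,C>0$, depending only on $d$, such that for all $p\ge2$, $\ell$ and $M$,*
$$c\min(1,p/\ell)\le\inf_{W\text{ of side }\ell}\operatorname{err}(W)\le C\min(1,p/\ell).$$

In particular, no finite bank reconstructs exactly. For $\ell\ge p$ the upper bound uses an explicit Gabor bank; see Appendix B.

Our main result limits the number of filters and leaves their size free.

**Theorem 3.4.** *Let $d=1$ and $p\ge2$, and let $K^*(\epsilon)$ be the least number of filters in a bank with $\operatorname{err}(W)\le\epsilon$. There are $c,C>0$, depending only on $p$, such that for all $M$ and all $0<\epsilon\le c$,*
$$c\,M\epsilon^{-5/4}\le K^*(\epsilon)\le M\epsilon^{-5/4}\log^C(1/\epsilon).$$

The exponent has two sources. Inequality (4) forces a bandwidth of about $\sqrt\epsilon$, so there are about $\epsilon^{-1/2}$ bands. A typical band contains a fraction $a/q$ with $q\approx\epsilon^{-1/4}$. A tone at that frequency can tie the pooling operator in every $q$-th region. By (2), one filter may then carry only a share $\epsilon q$ of that tone, so each band needs about $\epsilon^{-3/4}$ filters.

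The harder direction is that no other input costs more. Appendices C and D give the proof.

## 4 Relation to Experimental Evidence

We report no new experiments, but our results bear on two published observations. Gilbert et al. [2017] measured coherences between 0.40 and 0.94 for learned VGGNet filters, above the random baseline in every layer, and noted the conflict with their assumptions. Corollary 3.2 shows that high coherence is necessary once the decoder must work on all inputs. Also, many trained first-layer filters resemble oriented Gabor filters [Leterme et al., 2022], which agrees with Theorem 3.1. Our statements concern worst-case inputs, and we do not claim that training minimizes $\operatorname{err}(W)$.

## 5 Conclusion

With max pooling, the role of an orthonormal basis passes to a bank of narrowband filters with many phases. Error $\epsilon$ costs filters of side about $p/\epsilon$ and, in one dimension, about $\epsilon^{-5/4}$ filters per input channel. We have not determined the number of filters for $d\ge2$, whether the logarithms are needed, or whether both optima can be attained by one bank.

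# Appendix

## A Mathematical Analysis: Narrowband Filters

We first show that the defect is positive near any nonresonant tone. The proof uses a crossing bound in the spirit of Hunter [1976].

**Lemma A.1.** *For every nonresonant $\omega_*$ there are $c,\sigma_*>0$ such that $\mathcal D(\nu)\ge cV(\nu)$ whenever $\int\operatorname{dist}(\omega,\omega_*)^2d\nu\le\sigma_*^2|\nu|$.*

*Proof.* Normalize $|\nu|=1$. Put $\sigma^2=V(\nu)$, and choose a minimizing center $\omega_0$ within $2\sigma_*$ of $\omega_*$. Let $n=p^d$. List the $2n$ distinct points $\pm e(\omega_*\cdot j)$ in cyclic order as $s_me(\omega_*\cdot j_m)$, $m\in\mathbb Z/2n\mathbb Z$. They stay distinct and in this order on a small closed ball $B$ about $\omega_*$. Take $4\sigma_*$ smaller than its radius.

Set $Y_m=s_mX_{j_m}$ and
$$Z=\tfrac12\sum_m\big|(Y_{m+1})_+^2-(Y_m)_+^2\big| .$$
The cyclic sequence $(Y_m)_+^2$ has minimum $0$ and maximum $\max_jX_j^2$. So $Z\ge\max_jX_j^2$, with equality if $(Y_m)$ is cyclically unimodal.

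For standard Gaussians $U,U'$ with correlation $\cos\gamma$, where $0\le\gamma\le\pi$, polar coordinates give
$$\mathbb E|U_+^2-U_+'^2|=\frac2\pi\int_{-\gamma/2}^{\gamma/2}\cos^2u\,du=\frac{\gamma+\sin\gamma}\pi .$$
Therefore $\mathbb EZ=\frac1{2\pi}\sum_m\varphi(\int\rho_m\,d\nu)$, where
$$\varphi(\rho)=\arccos\rho+\sqrt{1-\rho^2},\qquad\rho_m(\omega)=s_ms_{m+1}\cos\big(2\pi\omega\cdot(j_{m+1}-j_m)\big).$$
Applied to a point mass, this shows $\psi(\omega)\le\frac1{2\pi}\sum_m\varphi(\rho_m(\omega))$ for every $\omega$. Since $\varphi''=-(1-\rho)^{-3/2}(1+\rho)^{-1/2}\le-2/3$, we obtain
$$\mathbb EZ\ge\int\psi\,d\nu+\frac1{6\pi}\sum_m\operatorname{Var}_\nu(\rho_m).\tag{5}$$

*The variances sum to at least $c\sigma^2$.* Let $\boldsymbol\rho=(\rho_m)_m$ and $\omega'\in B$. Let $\gamma_m\in(0,\pi)$ be the angular gaps at $\omega'$; any $n$ consecutive gaps sum to $\pi$. Suppose $\boldsymbol\rho(\omega)=\boldsymbol\rho(\omega')$. Then the consecutive angles at $\omega$ are $\pm\gamma_m$, and $n$ consecutive ones sum to $\pi$ modulo $2\pi$. This forces all signs to agree, so $\omega=\pm\omega'$.

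The derivative of $\boldsymbol\rho$ is injective on $B$, because $\sin\gamma_m\ne0$ and the vectors $j_{m+1}-j_m$ span $\mathbb R^d$. By compactness,
$$|\boldsymbol\rho(\omega)-\boldsymbol\rho(\omega')|\ge c\operatorname{dist}(\omega,\omega')\qquad(\omega\in\mathbb T^d,\ \omega'\in\pm B).$$
Chebyshev's inequality gives $\nu(B\cup-B)\ge3/4$. Integrating the square of the last display over $\nu\otimes\nu$ proves the claim.

*The loss $\mathbb EZ-\Psi(\nu)$ is $O(\sigma^{5/2})$.* Reflecting mass from $\omega$ to $-\omega$ changes nothing, so assume every point of $\nu$ is at least as close to $\omega_0$ as to $-\omega_0$. Write $X=\operatorname{Re}\zeta$, where $\zeta$ is the circular complex Gaussian process with spectral measure $2\nu$. The variable $\xi=\max_j|\zeta_j-\zeta_0e(\omega_0\cdot j)|$ satisfies $\mathbb E\xi^4\le C\sigma^4$.

If $|\zeta_0|>C_1\xi$ for a large constant $C_1$, the points $s_m\zeta_{j_m}$ form a convex polygon in this order. Their real parts are then cyclically unimodal, and there is no loss. The remaining event has probability at most
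$$\mathbb P(|\zeta_0|^2\le\sigma)+\mathbb P(C_1^2\xi^2>\sigma)\le C\sigma,$$
and on it $Z\le C\xi^2$. Cauchy–Schwarz bounds the loss by $C\sigma^{5/2}$. With (5), the lemma follows for small $\sigma_*$. ∎

**Proof of Theorem 3.1.** Assume $\epsilon\le1/2$ and put $\nu_i=M^{-1}|\tilde w_i|^2d\omega$. By (3), the density of $\sum_i\nu_i$ lies between two positive constants depending on $p,d$.

Fix $\delta>0$ and a compact nonresonant set $\mathcal K$ whose complement has measure at most $\delta$. By compactness, Lemma A.1 holds with the same $c,\sigma_*$ for all $\omega_*\in\mathcal K$. Partition $\mathcal K$ into finitely many cells of diameter at most $\min(\delta,\sigma_*/2)$.

Take two cells $I,J$ at distance at least $\delta$. Put $a_i=\nu_i(I)$, $b_i=\nu_i(J)$, and $\nu_i^t=\nu_i|_I+t\nu_i|_J$ for $0<t<1$. For a large $A=A(\delta)$, Lemma A.1 applies to $\nu_i^t$ unless
$$A^{-1}tb_i<a_i<Atb_i .$$
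For such an exceptional index we still have $\mathcal D(\nu_i^t)\ge-|\nu_i^t|\ge-2Atb_i$. The exceptional sets for $t=A^{-2},A^{-4},\dots,A^{-2m}$ are disjoint. So for one of these $t$, the exceptional $b_i$ sum to at most $C/m$.

An index with $a_i\ge b_i$ is not exceptional, and it has $V(\nu_i^t)\ge\delta^2tb_i/4$. Hence (4) gives
$$c\,\delta^2t\sum_{i:\,a_i\ge b_i}b_i\le C\epsilon+CAt/m .$$
Exchanging $I$ and $J$ and adding, we get
$$\sum_i\min(\nu_i(I),\nu_i(J))\le C_\delta(\epsilon A^{2m}+1/m).$$

Finally, $|\nu_i|V(\nu_i)\le\iint\operatorname{dist}^2\,d\nu_i\,d\nu_i$. Split the pairs of frequencies into those in nearby cells, those with a point outside $\mathcal K$, and those in distant cells. This gives
$$\sum_iV(\nu_i)\le C\delta^2+C\delta+C'_\delta(\epsilon A^{2m}+1/m).$$
Choose $\delta$ small, then $m$ large, then $\epsilon$ small. ∎

## B Mathematical Analysis: Filter Size

Both constructions use several phases of one complex filter. For $z\in\mathbb C^R$ with the maximum norm, and a probability measure $\mu$ on $\mathbb T$, define
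$$f(z)=\tfrac12\max_j(\operatorname{Re}z_j)^2,\qquad F_\mu(z)=\int f(e(-\theta)z)\,d\mu(\theta).$$
Write $F$ when $\mu$ is uniform. Then $F(\lambda z)=|\lambda|^2F(z)$ for all complex $\lambda$, and $|DF(z;v)|\le\|z\|\|v\|$.

Let $\tau_\omega=(e(\omega\cdot j))_{j\in R}$, so that $F(\tau_\omega)=\psi(\omega)/4$. Given $\omega$, we decompose
$$z=a\tau_\omega+b,\qquad z'=a'\tau_\omega+b',\qquad a=z_0,\quad a'=z'_0 .$$

**Lemma B.1.** *Let $H(z)=\psi(\omega)|a|^2/4$. With an absolute constant $C$,*
$$|D(F-H)(z;z')|\le C\big(|a|\|b'\|+\|b\||a'|+\|b\|\|b'\|\big).$$

*Proof.* If $|a|\le\|b\|$, bound $DF$ and $DH$ separately. Otherwise put $\lambda=a'/a$, so that $z'=\lambda z+(b'-\lambda b)$. Complex homogeneity gives
$$DF(z;z')=2(\operatorname{Re}\lambda)F(z)+DF(z;b'-\lambda b).$$
Now use $F(z)=H(z)+O(|a|\|b\|)$ and $DH(z;z')=2(\operatorname{Re}\lambda)H(z)$. ∎

**Proof of Theorem 3.3.** We may take $M=1$. Restricting a bank to one channel does not increase its error, and a one-channel bank can be repeated on each channel.

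*Lower bound.* Assume $\epsilon=\operatorname{err}(W)\le1/2$. Let $G(u)\in\mathbb C^K$ have entries $\tilde w_i(u/2\pi,0,\dots,0)$. Since $\psi(0)=1$, (3) gives $\|G(0)\|_2^2\ge p^d/2$ and $\sup\|G\|_2^2\le3p^d/2$.

Put $u=1/(4\max(\ell,p))$. Bernstein's inequality gives $\|G(u)-G(0)\|_2\le\ell u\sup\|G\|_2\le\frac12\|G(0)\|_2$. Hence $\sum_i|G_i(0)||G_i(u)|\ge p^d/4$.

Apply (2) to $x\equiv1$ and $y(t)=\cos(ut_1+\phi)$. All positions tie. Averaged over $\phi$, the quantity $o_{i,r}$ is at least $\frac4\pi\sin\frac{(p-1)u}2\,|G_i(0)||G_i(u)|$. Thus $\epsilon\ge\frac1{2\pi}\sin\frac{(p-1)u}2$, as required.

*Upper bound.* The zero bank has error $1$, so assume $\ell\ge p$. Let $g(s)=\prod_k\sin(\pi s_k/\ell)$ on $\{0,\dots,\ell-1\}^d$, and $g=0$ elsewhere. Use the filters
$$\kappa_\omega\,g(s)\cos2\pi(\omega\cdot s+\theta),\qquad\kappa_\omega^2=\frac{2p^d}{N(2\ell)^d\|g\|^2\psi(\omega)},$$
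where $\omega$ runs over the grid of spacing $1/(2\ell)$ in $\mathbb T^d$, and $\theta$ over $N$ equally spaced phases. Let $\mu$ be uniform on these phases.

In region $r$, the complex responses are $z_j=e(\omega\cdot j)a_j$, where $a_j=\sum_tx(pr+t)g(t-j)e(-\omega\cdot t)$. Define $z'$ from $y$ in the same way. Then
$$D\Phi(x;y)=\frac{p^d}{\|g\|^2}\sum_r\operatorname{mean}_\omega\frac2{\psi(\omega)}DF_\mu(z;z').\tag{6}$$
The function $\theta\mapsto Df(e(-\theta)z;e(-\theta)z')$ consists of boundedly many pieces of trigonometric polynomials of degree two. So $|DF_\mu-DF|\le C_{p,d}\|z\|\|z'\|/N$.

If we replace $F_\mu$ by $H$ in (6), Parseval's identity turns the right side into
$$\sum_tx(t)y(t)\,\frac{p^d}{\|g\|^2}\sum_rg(t-pr)^2=\langle x,y\rangle+O(p/\ell)\|x\|\|y\|.$$
Here we used $\|g\|^2=(\ell/2)^d$ and a Riemann sum in each coordinate.

It remains to bound the cost of this replacement. Let $\|x\|_r$ be the norm of $x$ on $pr+[0,2\ell)^d$. The root mean square of $|a|$ over $\omega$ is at most $\|x\|_r$.

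To bound $\|b\|=\max_j|a_j-a_0|$, telescope $a_j-a_0$ into mixed differences in the directions of nonempty sets $S\subseteq\{1,\dots,d\}$. For each $S$, at most $p^{|S|}$ such differences occur over all $j$. Each has a window bounded by $(\pi/\ell)^{|S|}$. By Parseval's identity, the root mean square of $\|b\|$ is at most $C_d(p/\ell)\|x\|_r$.

Since $\sum_r\|x\|_r^2\le C_d(\ell/p)^d\|x\|^2$, Lemma B.1 bounds the replacement error by $(C_dp/\ell+C_{p,d}/N)\|x\|\|y\|$. Take $N$ large and use (1). ∎

## C Mathematical Analysis: Number of Filters

This appendix proves Theorem 3.4. Here $d=1$, and constants may depend on $p$.

### C.1 Lower Bound

Let $\operatorname{err}(W)\le\epsilon$. Fix a closed nonresonant interval $I_0\subset(0,1/2)$, short enough that Lemma A.1 applies to every measure on it. For large $Q$, the set $\mathcal F$ of reduced fractions in $I_0$ with denominator at most $Q$ has $m\ge cQ^2$ elements. They are at least $Q^{-2}$ apart.

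Fix $\omega=a/q\in\mathcal F$ and a filter $i$. Choose two adjacent points among $\pm e(\omega j)$, $j\in R$. Their angular gap $\gamma$ satisfies $\sin\gamma\ge c$. Pick a unit vector $u\in\mathbb C^M$ such that $\tilde w_i(\omega)^Tu$ has modulus $|\tilde w_i(\omega)|$ and rotates these two points to the angles $\pm\gamma/2$.

Let $x(t)$ and $y(t)$ be the real and imaginary parts of $e(\omega t)u$. In every region $r\in q\mathbb Z$ the two positions tie for the maximum, and $o_{i,r}=|\tilde w_i(\omega)|^2\sin\gamma$. By (2),
$$|\tilde w_i(\omega)|^2\le C\epsilon Q\qquad\text{for all }i\text{ and all }\omega\in\mathcal F .$$

Let $\lambda$ be counting measure on $\mathcal F$ and $\nu_i=|\tilde w_i|^2\lambda$. At most one point of $\mathcal F$ is closer than $Q^{-2}/2$ to a given center. Hence
$$|\nu_i|\le C\epsilon Q+4Q^4V(\nu_i).$$
By (3), $\sum_i|\nu_i|\ge Mm/2$. By (4) and Lemma A.1, $\sum_iV(\nu_i)\le C\epsilon Mm$. Summing over $i$ gives
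$$Mm/2\le C\epsilon QK+C\epsilon Q^4Mm .$$
Take $Q$ to be a small constant times $\epsilon^{-1/4}$. Then $K\ge cMQ/\epsilon\ge c'M\epsilon^{-5/4}$. ∎

### C.2 Two Lemmas for the Upper Bound

Lemma B.1 would require bands of width $\epsilon$. A second-order estimate allows wider bands. Let $\delta(\omega)$ be the distance from $\omega$ to the finite set of resonant frequencies.

**Lemma C.1.** *Suppose $\delta=\delta(\omega)>0$. Then $H(z)=\psi(\omega)|a|^2/4+DF(\tau_\omega;\bar ab)$ is a Hermitian form with bounded coefficients, and*
$$|D(F-H)(z;z')|\le\frac C\delta\|b\|\Big(\|b'\|+|a'|\min\big(1,\|b\|/|a|\big)\Big).$$

*Proof.* Write $\tau=\tau_\omega$. The maximizing index in $f(e(-\theta)\tau)$ is unique for almost every $\theta$. So $DF(\tau;\cdot)$ is real-linear and $H$ is Hermitian.

Let $\|u\|\le1$. Passing from $\tau$ to $\tau+u$ can change the maximizing index only if $|\operatorname{Re}(e(-\theta)(\tau_j\pm\tau_k))|\le2\|u\|$ for some $j\ne k$. Since $|\tau_j\pm\tau_k|\ge4\delta$, these $\theta$ have measure at most $C\|u\|/\delta$. Hence $G(u)=F(\tau+u)-F(\tau)-DF(\tau;u)$ satisfies
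$$|DG(u;v)|\le C\|u\|\|v\|/\delta,\qquad|G(u)|\le C\|u\|^2/\delta .$$
If $\|b\|<|a|$, then $(F-H)(z)=|a|^2G(u)$ with $u=b/a$. Its derivative in the direction $z'$ is
$$2\operatorname{Re}(\bar aa')G(u)+|a|^2DG\big(u;(b'-a'u)/a\big),$$
which obeys the stated bound. If $\|b\|\ge|a|$, the trivial bound $C\|z\|\|z'\|$ suffices. ∎

The next lemma supplies the phases and is proved in Appendix D. Let $\operatorname{saw}(u)=\{u\}-1/2$, and let $\operatorname{TV}$ denote total variation on $\mathbb T$. For $\alpha\in\mathbb R$ and an integer $T$, set
$$\gamma_q=\min\Big(\frac1q,\frac1{T\|q\alpha\|_{\mathbb T}}\Big),\qquad\Gamma^2=\sum_{q=1}^T\gamma_q^2 .$$
Since $\gamma_q\ge1/T$, we have $\Gamma^2\ge1/T$.

**Lemma C.2.** *There is an absolute constant $C$ with the following property. For integers $N_*\ge T\ge C$ and $n\ge1$, there is a probability measure $\mu$ on $\mathbb T$ with at most $N_*$ atoms such that:*

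*(i) for every integer interval $J\subseteq[0,T)$ and every $\vartheta(t)=\alpha t+\frac1{2\pi}\arg Q(t)$, where $Q$ is a complex polynomial of degree at most $n$ without real zeros,*
$$\Big|\int\sum_{r\in J}\operatorname{saw}(\theta-\vartheta(r))\,d\mu(\theta)\Big|\le(n\log N_*)^C\,\frac{T\Gamma}{N_*};$$

*(ii) every Lipschitz function $k$ on $\mathbb T$ satisfies $|\int k\,d\mu-\int k\,d\theta|\le C\operatorname{TV}(k')/N_*^2$.*

### C.3 Upper Bound

Take $M=1$ and $n=\lceil C\log(1/\epsilon)\rceil$ with $C$ large. Write $A\lessapprox B$ for $A\le B\log^C(1/\epsilon)$. It suffices to build a bank with $K\lessapprox\epsilon^{-5/4}$ and $\operatorname{err}(W)\lessapprox\epsilon$, and then rescale $\epsilon$.

**Step 1: the bank.** The function $\beta(\omega)=\sqrt{\epsilon(\epsilon+\delta(\omega))}$ is $\frac12$-Lipschitz. We can therefore cover $\mathbb T$, with bounded overlap, by open bands $I$ with center $\omega_I$ and radius $\beta_I=\beta(\omega_I)$. Put $T_I=\lceil1/\beta_I\rceil$.

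Let $H_I$ be the form of Lemma B.1 at $\omega_I$ if $\delta(\omega_I)\le\epsilon$, and that of Lemma C.1 otherwise. Let $\mu_I$ come from Lemma C.2 with $\alpha=p\omega_I$, $T=T_I$ and $N_*=\lceil T_I+\Gamma_I/\epsilon\rceil$.

For $\omega\in I$ we have $H_I(\tau_\omega)=\psi(\omega_I)/4+O(\beta_I)\in[1/8,1]$. So there are continuous $\chi_I\ge0$, vanishing outside $I$, with
$$\sum_IH_I(\tau_\omega)\chi_I(\omega)^2=p/2\qquad\text{for all }\omega.$$
Let $Z^I$ be the image of $x$ under the Fourier multiplier $\chi_I$, and put $z_r^I=(Z^I(pr+j))_{j\in R}$. For each atom $\theta$ of $\mu_I$, take the real convolution
$$x\mapsto\sqrt{\mu_I(\{\theta\})}\,\operatorname{Re}(e(-\theta)Z^I).$$
These filters have infinite support; we truncate them in Step 4. Their pooled energy is $\Phi_0(x)=\sum_{I,r}F_{\mu_I}(z_r^I)$. Each band is shorter than $1/p$, so there is no aliasing, and Parseval's identity gives
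$$\sum_{I,r}H_I(z_r^I)=\tfrac12\|x\|^2,\qquad\sum_I\|Z^I\|^2\le C\|x\|^2.\tag{7}$$

**Step 2: counting filters.** The number of bands is at most $C\int\beta^{-1}\le C\epsilon^{-1/2}$. Also $\sum_IT_I\le C\int\beta^{-2}\lessapprox1/\epsilon$.

Let $d_q(\omega)$ be the distance from $\omega$ to $(pq)^{-1}\mathbb Z$. For every $q$,
$$\sum_I\gamma_{I,q}\le\frac1q\sum_I\min\Big(1,\frac{\beta_I}{d_q(\omega_I)}\Big)\le\frac Cq\int_{\mathbb T}\frac{d\omega}{\epsilon+d_q(\omega)}\lessapprox1 .$$
Hence $\sum_I\Gamma_I^2\le\sum_{q\le C/\epsilon}q^{-1}\sum_I\gamma_{I,q}\lessapprox1$. Cauchy–Schwarz gives $\sum_I\Gamma_I\lessapprox\epsilon^{-1/4}$, so $K\lessapprox\epsilon^{-5/4}$.

**Step 3: one block of $T$ regions.** Fix a band and drop the index $I$. For a complex polynomial $P$ of degree at most $n$, let $\|P\|$ be its maximum modulus on $[0,pT]$, and put
$$z_{r,j}=e(\omega(pr+j))P(pr+j),\qquad\mathcal E(P)=\sum_{r=0}^{T-1}(F_\mu-H)(z_r).$$
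We claim that
$$|\mathcal E(P+P_1)-\mathcal E(P)|\lessapprox\epsilon T(\|P\|+\|P_1\|)\|P_1\|.\tag{8}$$
The function $\mathcal E$ is locally Lipschitz and homogeneous of degree two. So it suffices to prove $|D\mathcal E(P;P_1)|\lessapprox\epsilon T$ for almost every $P$ with $\|P\|\le1$ and all $\|P_1\|\le1$. Define $z'_r$ from $P_1$, and split $F_\mu-H=(F-H)+(F_\mu-F)$.

*The term $F-H$.* Markov's inequality for polynomials gives $\|b_r\|,\|b'_r\|\le Cn^2/T$. If $\delta\le\epsilon$, Lemma B.1 bounds the sum over $r$ by $\lessapprox1\le C\epsilon T$.

Suppose $\delta>\epsilon$. If $pr$ is at distance $u\ge pn$ from the roots of $P$, factoring $P$ gives
$$\|b_r\|/|a_r|\le(1+p/u)^n-1\le2pn/u .$$
Thus $\sum_r\min(1,\|b_r\|/|a_r|)\lessapprox1$. Lemma C.1 now bounds the sum by $\lessapprox1/(\delta T)\le C\epsilon T$.

*The term $F_\mu-F$.* Its derivative is the integral of $k_r(\theta)=Df(e(-\theta)z_r;e(-\theta)z'_r)$ against $d\mu-d\theta$. The function $k_r$ can jump only where $\operatorname{Re}(e(-\theta)(z_{r,j}\pm z_{r,k}))=0$ for some $j<k$. These points are $\vartheta(r)=\alpha r+\frac1{2\pi}\arg Q(r)$ for the $2p(p-1)$ polynomials
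$$Q(r)=\pm e(1/4)\big(e(\omega j)P(pr+j)\pm e(\omega k)P(pr+k)\big).$$
For almost every $P$, no $Q$ has a real zero, and for each integer $r$ these points are distinct and avoid the atoms of $\mu$.

Fix one $Q$, and let $\Delta_Q(r)$ be the jump of $k_r$ at $\vartheta(r)$. At that point the responses are
$$\zeta_m=e(-\vartheta(r))z_{r,m}=\overline{Q(r)}\,e(\omega m)P(pr+m)/|Q(r)|,$$
and similarly $\zeta'_m$. The jump equals $\pm(\operatorname{Re}\zeta_j\operatorname{Re}\zeta'_j-\operatorname{Re}\zeta_k\operatorname{Re}\zeta'_k)$ if $j$ maximizes $(\operatorname{Re}\zeta_m)^2$, and it is zero otherwise. Its sign is determined by that of $\operatorname{Im}(\zeta_j^2-\zeta_k^2)$.

All these quadratic expressions are rational functions of $r$ of degree $O(n)$. So $[0,T)$ splits into $O(n)$ intervals on which $\Delta_Q$ is monotone, and $|\Delta_Q|\le2$. Summation by parts and Lemma C.2(i) give
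$$\Big|\int\sum_r\Delta_Q(r)\operatorname{saw}(\theta-\vartheta(r))\,d\mu\Big|\lessapprox T\Gamma/N_*\le\epsilon T .$$
The same sum integrates to zero against $d\theta$.

Adding the terms $\Delta_Q(r)\operatorname{saw}(\theta-\vartheta(r))$ to $k_r$ cancels its jumps. What remains is a Lipschitz function whose derivative has total variation $O(1)$. By Lemma C.2(ii), these remainders contribute at most $CT/N_*^2\le C/T\le C\epsilon T$. This proves (8).

**Step 4: general inputs.** The envelope $A(t)=e(-\omega_It)Z^I(t)$ extends to a function on $\mathbb R$ with spectrum in $[-\beta,\beta]$. Hence $\|A^{(m)}\|_{L^2}\le(2\pi\beta)^m\|Z^I\|$. Cut $\mathbb R$ into consecutive blocks of length $pT\asymp1/\beta$. The Sobolev inequality on each block gives
$$T\sum_{\text{blocks}}\sup|A^{(m)}|^2\le C(2\pi\beta)^{2m}\|Z^I\|^2 .$$
On each block let $P$ be the Taylor polynomial of $A$ of degree $n$ at the left endpoint. It depends linearly on $x$. By the last display and the choice of $n$,
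$$T\sum_{\text{blocks}}\sup|P|^2\le C\|Z^I\|^2,\qquad T\sum_{\text{blocks}}\sup|A-P|^2\le\epsilon^4\|Z^I\|^2 .$$

Let $\|x\|=1$ and $\|y\|=\epsilon$. For both $x$ and $x+y$, replacing the envelopes by these polynomials changes $\sum_{I,r}(F_{\mu_I}-H_I)(z^I_r)$ by $O(\epsilon^2)$. Estimate (8) applies to every block, since translating a block only multiplies its polynomial by a unit complex number. Summing over blocks and bands with Cauchy–Schwarz and (7), we obtain
$$|\Phi_0(x+y)-\Phi_0(x)-\langle x,y\rangle|\lessapprox\epsilon^2.\tag{9}$$

Our filters have continuous frequency responses. By Fejér's theorem, some bank $W$ of $K$ finitely supported real filters is within $\epsilon^2$ of them in operator norm. Its energy $\Phi$ differs from $\Phi_0$ by $O(\epsilon^2)$ on the ball of radius $2$, so it also satisfies (9). By convexity,
$$\langle\hat x-x,y\rangle\le\Phi(x+y)-\Phi(x)-\langle x,y\rangle\lessapprox\epsilon^2 .$$
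Maximizing over $\|y\|=\epsilon$ gives $\operatorname{err}(W)\lessapprox\epsilon$. ∎

## D Mathematical Analysis: Choosing the Phases

We prove Lemma C.2. Here $\lessapprox$ hides a factor $(n\log N_*)^C$. We use the following form of Theorem 4 in the arXiv version of Lovett and Meka [2015], obtained by starting at $0$ and letting their tolerance tend to zero.

> If $v_1,\dots,v_k\in\mathbb R^m$ and $c_1,\dots,c_k\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le m/16$, then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

Call the sums $v(\theta)=\sum_{r\in J}\operatorname{saw}(\theta-\vartheta(r))$ in (i) *test functions*. Start from the uniform measure on $N_*^2$ equally spaced points, which satisfies both estimates of the lemma. We remove atoms in rounds until at most $N_*$ remain.

**One round.** Suppose $\mu$ has $N>N_*$ atoms. Let $\mu_0$ be its restriction to the $m\ge N/2$ atoms of mass at most $2/N$. Partition $[0,1)$ into at most $N/500$ intervals, called cells, each of length and $\mu_0$-mass at most $h=C/N$. Note that $hT\le C$.

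For $q\le T$ let $n_q=\lfloor N\gamma_q^2/(250\Gamma^2)\rfloor$. For $u\in[0,1)$, the function $\operatorname{saw}(q\theta-u)$ equals $\{q\theta\}+\mathbf 1[\{q\theta\}<u]$ up to a constant. These indicator functions are nested. So if $n_q\ge1$, we can pick $n_q$ of the sawtooth functions such that every other one is, up to a constant, within $n_q^{-1/2}$ of a picked one in $L^2(\mu_0)$.

Let $\mathcal L$ be spanned by all picked functions and all functions that are affine on each cell. Then $\dim\mathcal L\le N/125\le m/32$. Writing $d_{\mathcal L}$ for the distance to $\mathcal L$ in $L^2(\mu_0)$, we have, also when $n_q=0$,
$$d_{\mathcal L}\big(\operatorname{saw}(q\theta-u)\big)\le C(1+n_q)^{-1/2}\le\frac{C\Gamma}{\gamma_q\sqrt N}.\tag{10}$$

Up to an additive constant, the values of a test function on the atoms are determined by $J$ and by the signs of the real and imaginary parts of $e(\alpha r-\theta)Q(r)$. Here $0\le r<T$, and $\theta$ is an atom or $0$. These are $O(TN)$ linear forms in $2n+2$ real variables. So there are at most $\mathcal N=T^2(CTN)^{2n+2}$ possibilities.

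Identify a function $v$ with the vector $(\mu_0(\{\theta\})v(\theta))_\theta\in\mathbb R^m$. Apply the quoted theorem to a basis of $\mathcal L$ with threshold $0$, and to the components of the test functions orthogonal to $\mathcal L$ with threshold $4\sqrt{\log\mathcal N}$. After negating $\chi$ if necessary, at least $N/8$ of its coordinates equal $-1$.

Thus $\mu'=\mu+\chi\mu_0$ is a probability measure with at most $7N/8$ atoms. It agrees with $\mu$ on $\mathcal L$, and every test function satisfies
$$\Big|\int v\,d(\mu'-\mu)\Big|\lessapprox N^{-1/2}d_{\mathcal L}(v).\tag{11}$$

Linear interpolation on each cell shows that $\int k\,d\mu$ changes by at most $h^2\operatorname{TV}(k')$. Since $N$ decreases geometrically, summing over rounds proves (ii).

A single function $\operatorname{saw}(\theta-u)$ is affine on all cells but one, so its distance to $\mathcal L$ is at most $\sqrt h$. Summing (11) over the earlier rounds shows that $|\int\operatorname{saw}(\theta-u)\,d\mu|\lessapprox1/N$ for all $u$. Taking differences of two such functions, every arc $A$ satisfies
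$$\mu(A)\lessapprox|A|+1/N.\tag{12}$$

Part (i) now follows by summing (11) over the rounds and using the next lemma.

**Lemma D.1.** *In every round, each test function satisfies $d_{\mathcal L}(v)\lessapprox T\Gamma/\sqrt N$.*

*Proof.* Since $T\Gamma\ge\sqrt T$, terms of size $\lessapprox\sqrt{T/N}$ are acceptable.

Each root of $Q$ changes its argument by at most $\pi$ along the real line, so
$$\int_{\mathbb R}|\vartheta'-\alpha|\le n/2.\tag{13}$$
Consequently, an interval of length $S$ on which $|\vartheta''|\ge\lambda$ has $\lambda S^2\le2n$.

The function $\vartheta''$ is rational of degree $O(n)$. Cut $J$ where $|\vartheta''|$ crosses the dyadic levels between $h/T^2$ and $1$, and cut the short pieces with $|\vartheta''|\ge1$ into single points. This produces $\lessapprox1$ pieces, and a single point contributes at most $\sqrt h$. So we may assume that $J$ spans a real interval of length $S\in[1,T]$ on which either
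$$|\vartheta''|\le h/T^2\quad\text{(flat)}\qquad\text{or}\qquad\lambda\le|\vartheta''|\le2\lambda\quad\text{(curved)}.$$
Let $\mathcal R$ be the range of $\vartheta'$ there, and let $\rho$ be its length. In the flat case $\rho\le h/T$. In the curved case $\rho\le2\lambda S\le4n/S$. Call a reduced fraction $a/q$ *near* if $q\le S$ and it lies within $h/q$ of $\mathcal R$.

**Minor arcs: every near fraction has $q\rho>h$.** On a cell containing $k$ of the points $\vartheta(r)$, the function $v$ is within $k$ of an affine function. It therefore suffices to show that there are $\lessapprox T$ *collisions*, meaning pairs $r,r+k\in J$ with $k\ge1$ and
$$|\vartheta(r+k)-\vartheta(r)-b|\le h\quad\text{for some integer }b.$$
Indeed, this gives $d_{\mathcal L}(v)^2\lessapprox hT$.

By the mean value theorem, $b/k$ reduces to a near fraction. In the flat case every $q\le S$ has $q\rho\le h$, so there are no near fractions and no collisions.

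In the curved case, $t\mapsto\vartheta(t+k)-\vartheta(t)$ is monotone with slope at least $k\lambda$ in absolute value. So each pair $(k,b)$ accounts for at most $1+2h/(k\lambda)$ collisions. Each $k$ admits at most $k\rho+2h+1\le Cn$ values of $b$. Grouping the pairs $(k,b)$ by their reduced fraction, the number of collisions is at most
$$CnS+\frac{2h}\lambda(1+\log S)\sum_{a/q\text{ near}}\frac1q .$$

Near fractions have $q>h/\rho$, so they lie in an interval of length $3\rho$. Those with $q\in[L,2L)$ are at least $1/(4L^2)$ apart, so there are at most $1+12\rho L^2$ of them. Summing over dyadic $L$ gives $\sum1/q\le C(\rho/h+\rho S)$. Finally,
$$\frac h\lambda\Big(\frac\rho h+\rho S\Big)\le2S+2hS^2\le CT,$$
which is the required bound.

**Major arcs: some near fraction $a/q$ has $q\rho\le h$.** Then $\phi(t)=\vartheta(t)-at/q$ satisfies $|\phi'|\le2h/q$. By (13), $S|a/q-\alpha|\le n/2+2hS\lessapprox1$. Together with $|J|\le T$, this gives $|J|/q\lessapprox T\gamma_q$.

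Average $v$ over the shifts by multiples of $1/q$:
$$\bar v(\theta)=\frac1q\sum_{r\in J}\sum_{j=0}^{q-1}\operatorname{saw}\big(\theta-j/q-\phi(r)\big)=\frac1q\sum_{r\in J}\operatorname{saw}\big(q\theta-q\phi(r)\big).$$
By (10), $d_{\mathcal L}(\bar v)\lessapprox T\Gamma/\sqrt N$.

The difference $v-\bar v$ is a step function. The pair $(j,r)$ contributes a jump of $1/q-\mathbf 1[ar\equiv j\bmod q]$ at the point $j/q+\phi(r)$. Since $a$ and $q$ are coprime, for fixed $j$ these jumps sum to at most $1$ in absolute value over any interval of $r$.

The range of $\phi$ has length at most $2hS/q\le C/q$, and a cell has length at most $h\le C/q$. So a given cell contains points $j/q+\phi(r)$ for only $O(1)$ integers $j$. Moreover, $\phi$ has $O(n)$ monotone pieces. It follows that $v-\bar v$ oscillates by $O(n)$ on each cell.

All jumps lie in $q$ arcs of length at most $2hS/q$, and $v-\bar v$ is constant on every cell that misses them. By (12), the remaining cells have total mass $\lessapprox hS+qh\lessapprox T/N$. Hence $d_{\mathcal L}(v-\bar v)\lessapprox\sqrt{T/N}$. ∎

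This completes the proofs of Lemma C.2 and Theorem 3.4.
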